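# 1-Pass Coherent $L_p$-Sampling with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L_p$-sampler reads a stream of insertions and deletions to a vector $a\in\mathbb Z^n$ and returns $i$ with probability proportional to $|a_i|^p$. We ask whether a quantum streaming algorithm can return the whole superposition instead: the state with amplitudes proportional to $|a_i|^{p/2}$, or to $\mathrm{sgn}(a_i)|a_i|^{p/2}$.

For every fixed $p\in[0,2]$ we show that it can, in one pass, and we determine the space up to a constant factor. For $0<p<2$ it is $\Theta(\log^3 n)$ qubits. For $p=0$ it is $\Theta(\log^2 n)$ without signs and $\Theta(\log^4 n)$ with signs. For $p=2$ these two bounds are exchanged. The upper bounds have error $n^{-C}$, and the lower bounds hold for small constant error. Entries are polynomially bounded, algorithms are non-uniform, and running time is not charged.

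The same method gives perfect $L_p$-sampling in an optimal $\Theta(\log^2 n)$ qubits for all $p\in[0,2]$. This includes $p=2$, where the best classical sampler uses $O(\log^3 n)$ bits.

## 1 Introduction

In the turnstile model, a vector $a\in\mathbb Z^n$ starts at zero and receives updates $(i,\Delta)$, each adding $\Delta$ to $a_i$. Monemizadeh and Woodruff [13] showed that for $p\in[0,2]$, one pass and polylogarithmic space suffice to draw a coordinate from approximately the distribution
$$\pi_i=\frac{|a_i|^p}{F_p(a)},\qquad F_p(a)=\sum_j|a_j|^p,$$
where $0^0=0$. Later work reduced both the space and the error [4, 11, 10]. A *perfect* sampler is one with error $n^{-C}$ for an arbitrarily large constant $C$. Perfect samplers are known with $\tilde O(\log^2n)$ bits for $p<2$ and $O(\log^3n)$ bits for $p=2$ [11, 10].

For $p=2$, the distribution $\pi$ is what one sees on measuring the quantum state $a/\|a\|_2$. In this paper we ask for the state before the measurement. For $f:\mathbb Z\to\mathbb R$ with $f(0)=0$, put
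$$|f(a)\rangle=\frac{\sum_i f(a_i)\,|i\rangle}{\sqrt{\sum_i f(a_i)^2}}.$$
A *coherent $f$-sampler with error $\varepsilon$* is a quantum streaming algorithm with the following guarantee whenever this state is defined. It outputs FAIL with probability at most $1/2$. Conditioned on not failing, its output is within trace distance $\varepsilon$ of $|f(a)\rangle$. Parallel repetition reduces the failure probability. We consider
$$f_p^+(x)=|x|^{p/2}\qquad\text{and}\qquad f_p^-(x)=\mathrm{sgn}(x)\,|x|^{p/2}.$$
Measuring either state gives an $L_p$-sample. The first is the *q-sample* $\sum_i\sqrt{\pi_i}\,|i\rangle$ of Aharonov and Ta-Shma [1]. For $p=2$, the second is the amplitude encoding of $a$.

Running a classical sampler in superposition does not solve the problem. It leaves $i$ entangled with the seed and the sketch, and once the stream has passed there is no evident way to erase them.

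Throughout, updates and final entries have absolute value at most $M$, where $n\le M\le\mathrm{poly}(n)$. An algorithm with $s$ qubits applies to its memory one quantum channel per update, determined by that update, and one more at the end. Classical bits count as qubits. As with branching programs, we do not charge for the description or running time of the channels. Constants may depend on $p$ and $C$. We put $\varepsilon_0=10^{-4}$.

Our main result determines the space in every case.

**THEOREM 1.1.** *Fix $p\in[0,2]$ and $C>0$, and let $n^{-C}\le\varepsilon\le\varepsilon_0$. The number of qubits necessary and sufficient for 1-pass coherent sampling with error $\varepsilon$ is as follows.*

| | $p=0$ | $0<p<2$ | $p=2$ |
|---|---|---|---|
| $f_p^+$ | $\Theta(\log^2n)$ | $\Theta(\log^3n)$ | $\Theta(\log^4n)$ |
| $f_p^-$ | $\Theta(\log^4n)$ | $\Theta(\log^3n)$ | $\Theta(\log^2n)$ |

We write the entries as $\Theta(\kappa\log^2n)$, with $\kappa\in\{1,\log n,\log^2n\}$. The factor $\kappa$ is exactly the price of coherence, because it disappears if only an index is wanted.

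**THEOREM 1.2.** *Fix $p\in[0,2]$ and $C>0$, and let $n^{-C}\le\varepsilon\le\varepsilon_0$. Then $\Theta(\log^2n)$ qubits are necessary and sufficient for a 1-pass algorithm that, for $a\ne0$, fails with probability at most $1/2$ and otherwise outputs an index within total variation distance $\varepsilon$ of $\pi$.*

For $p=2$ this is a logarithmic factor below the best classical bound. Woodruff and Zhou [20] report that $\Omega(\log^3n)$ bits are classically necessary for perfect $L_2$-sampling.

Finally, no general conversion from samplers to coherent samplers can explain Theorem 1.1.

**THEOREM 1.3.** *There is an explicit $g$, with $g(0)=0$ and $g(x)\in\{1,4\}$ for $x\neq0$, such that perfect sampling proportional to $g(a_i)$ takes $O(\log^2n)$ classical bits in one pass, while 1-pass coherent $\sqrt g$-sampling with error $\varepsilon_0$ requires $\Omega(n^{1/100})$ qubits.*

To our knowledge, coherent sampling has not been studied for streams with deletions. Quantum streaming algorithms often update a superposition in place [12], and in the query model q-sampling is known to be harder than sampling [2].

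The closest work is the quantum state sketching of Zhao et al. [21]. It prepares $a/\|a\|_2$ in polylogarithmic space by accumulating small phases, given random samples $(i,a_i)$ of the final entries. We also accumulate phases, and for $f(x)=x$ a polylogarithmic bound is to be expected from their idea. In our setting, however, the final entries are never seen, so a nonlinear $f$ cannot be applied as the data arrive. The nonlinear amplitudes, the exact exponents and the lower bounds are the new content here.

## 2 Applications

**2.1 Sampling in a Basis Chosen Later:** Suppose a unitary $U$ is revealed only after the stream ends. By Theorem 1.1, $O(\log^2n)$ qubits suffice to output $j$ with probability $|(Ua)_j|^2/\|a\|_2^2$, up to error $n^{-C}$.

A classical algorithm needs $\Omega(n)$ bits, even for small constant error. Indeed, Montanaro [14] proved that two parties holding $x,y\in\{\pm1\}^n$ must exchange $\Omega(n)$ bits to sample approximately from the squared Walsh–Hadamard coefficients of their entrywise product. Take $a=x$, and let $U$ be $\mathrm{diag}(y)$ followed by the Walsh–Hadamard transform. This separation is his. What we add is that the quantum upper bound survives arbitrary cancellation in the stream.

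**2.2 Approximate Periods:** Identify $[n]$ with an abelian group, and let
$$\mathrm{Per}(t)=\sum_i\sqrt{\pi_i\,\pi_{i+t}}$$
be the Bhattacharyya coefficient of $\pi$ and its translate by $t$. For $p=0$ this is $|S\cap(S+t)|/|S|$, where $S$ is the support of $a$.

**THEOREM 2.1.** *Fix $p\in[0,2]$ and let $1/n\le\alpha<1$. For $a\neq 0$, one pass and $\alpha^{-2}\,\mathrm{polylog}\,n$ qubits suffice to estimate all the values $\mathrm{Per}(t)$ within $\pm\alpha$ with probability $9/10$. For the group $\mathbb Z_\ell\times\mathbb Z_3$ and $\alpha=1/200$, a classical $r$-pass algorithm needs $\Omega(\sqrt n/r)$ bits.*

*Proof.* Measuring $|f_p^+(a)\rangle$ in the Fourier basis gives a random character $\chi$, and $\mathbf E[\mathrm{Re}\,\chi(t)]=\mathrm{Per}(t)$ by Parseval's identity. By Hoeffding's inequality, $O(\alpha^{-2}\log n)$ such characters suffice for all $t$.

For the lower bound we use a theorem of Gavinsky [8, Theorem 2]. Alice holds $x_1,x_2\in\{0,1\}^\ell$, Bob holds $y_1,y_2\in\{0,1\}^\ell$, and $z_b=x_b\oplus y_b$. Either some cyclic shift of $z_1$ is within Hamming distance $2\ell/5$ of $z_2$, or all shifts are at distance between $7\ell/15$ and $8\ell/15$. Deciding which takes $\Omega(\sqrt\ell)$ bits of randomized two-way communication.

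Place $x_1-y_1$ and $x_2-y_2$ on the cosets $\mathbb Z_\ell\times\{0\}$ and $\mathbb Z_\ell\times\{1\}$, and leave the third coset empty. Let $w=|z_1|+|z_2|$. The players estimate $w$ within $\ell/1000$ by comparing $O(1)$ random positions. If the estimate is below $\ell/5$, they are in the first case. Otherwise $a\ne0$, and the distance under shift $t$ equals $w(1-2\,\mathrm{Per}(t,1))$. The algorithm gives all these distances with error less than $\ell/30$, which decides the problem. ∎

## 3 1-Pass Coherent $L_p$-Sampler

**3.1 Proof Overview.** Write $\chi(x)=e^{2\pi\mathrm ix/q}$ for a modulus $q=\mathrm{poly}(n)$. A register holds a uniform superposition over the rows of a table $T\in\mathbb Z_q^{R\times n}$. The update $(i,\Delta)$ multiplies the amplitude of row $r$ by $\chi(T_{ri}\Delta)$. At the end the register is in the state
$$|\Psi_a\rangle=\frac1{\sqrt R}\sum_{r}\chi(\langle T_r,a\rangle)\,|r\rangle .$$
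This is a quantum fingerprint [6] of a linear sketch (compare [7]).

We draw the entries of $T$ from an infinitely divisible law with characteristic function $e^{-\psi}$, as in the norm sketches of Indyk [9] and of Pettie and Wang [17]. Now correlate the register with a function $\zeta$ of the $i$-th column alone. The result factors as
$$\mathbf E[\zeta(t)\chi(ta_i)]\cdot\prod_{j\ne i}e^{-\psi(a_j)}.$$
We choose $\zeta$ so that the first factor is proportional to $f(a_i)e^{-\psi(a_i)}$. This restores the missing term of the product, so the amplitude is $f(a_i)$ times a quantity independent of $i$. Centered functions of different columns are orthogonal, so one measurement performs all $n$ correlations. In probabilistic terms, we project onto the first Poisson chaos.

The measurement succeeds with probability about $1/\kappa$ if $\psi$ is scaled using a correct guess of $F_p(a)$. There are $O(\log n)$ guesses, and each register has $O(\log n)$ qubits.

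**3.2 The Complete Proof.** We allow vector-valued amplitudes, which Theorem 1.2 will need.

**DEFINITION 3.1.** A pair of functions $\varphi:\mathbb Z_q\to\mathbb C^d$ and $\psi:\mathbb Z_q\to\mathbb R$, with $d\le q$, has *cost* $K$ if there are a symmetric set $S\subseteq\mathbb Z_q\setminus\{0\}$, weights $\nu_k=\nu_{-k}>0$ and vectors $c_k\in\mathbb C^d$ such that
$$\varphi(x)=\sum_{k\in S}c_k(\chi(kx)-1),\qquad \psi(x)=\sum_{k\in S}\nu_k(1-\chi(kx)),\qquad \sum_{k\in S}\frac{c_kc_k^*}{\nu_k}\preceq K\cdot I.$$

Note that $\psi\ge0$, and that $(\varphi/\sqrt V,\psi/V)$ also has cost $K$ for every $V>0$. We write $\psi(a)=\sum_i\psi(a_i)$.

**LEMMA 3.1.** *Let $(\varphi,\psi)$ have cost $K$, and let $0<\eta<1$. There are a table $T$ with $R=\mathrm{poly}(nq/\eta)$ rows and a linear map $A:\mathbb C^R\to\mathbb C^n\otimes\mathbb C^d$ with $\|A\|\le1$ such that, for all $a\in\mathbb Z_q^n$,*
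$$\Big\|\,A|\Psi_a\rangle-\frac{e^{-\psi(a)}}{2\sqrt K}\sum_i|i\rangle\otimes\varphi(a_i)\Big\|\le\eta .$$

*Proof.* Let $N_k$, for $k\in S$, be independent Poisson variables with means $\nu_k$. Put
$$t=\sum_kkN_k \bmod q,\qquad Z=\sum_kc_k\Big(\frac{N_k}{\nu_k}-1\Big).$$
Then $\mathbf EZ=0$ and $\mathbf E[ZZ^*]\preceq KI$. From $\mathbf E[z^{N_k}]=e^{\nu_k(z-1)}$ and $\mathbf E[N_kz^{N_k}]=\nu_kz\,\mathbf E[z^{N_k}]$ we obtain
$$\mathbf E[\chi(tx)]=e^{-\psi(x)},\qquad \mathbf E[Z\chi(tx)]=\varphi(x)e^{-\psi(x)}.\tag{3.1}$$

Next we discretize. Let $\eta'=\eta/(2nd)$, and let $Q$ be the least power of two above $\max(2q^2,2nq/\eta')$. Let $P$ be the law of $t$. Round every probability except the largest up to a multiple of $1/Q$, and take the excess from the largest. The resulting law $P'$ satisfies $P'\ge P/2$ and $\|P-P'\|_1\le2q/Q$. On its support define
$$\zeta(u)=\frac{\mathbf E[Z\,\mathbf 1_{t=u}]}{P'(u)\sqrt{2K}}.$$
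For $u\sim P'$ we have $\mathbf E\zeta(u)=0$. By Cauchy–Schwarz and $P'\ge P/2$,
$$\mathbf E[\zeta(u)\zeta(u)^*]\preceq\mathbf E[ZZ^*]/K\preceq I.$$
In particular, the entries of $\zeta(u)$ have modulus at most $\sqrt Q$. By (3.1), $\mathbf E[\zeta(u)\chi(ux)]=\varphi(x)e^{-\psi(x)}/\sqrt{2K}$, and the entries of this vector have modulus at most 1.

Now let $\mathbf u=(u_1,\dots,u_n)$ have independent entries with law $P'$, and put $\zeta(\mathbf u)=\sum_i|i\rangle\otimes\zeta(u_i)$. The blocks are independent and centered, so $\mathbf E[\zeta(\mathbf u)\zeta(\mathbf u)^*]\preceq I$. Moreover,
$$\mathbf E[\zeta(u_i)\chi(\langle\mathbf u,a\rangle)]=\frac{\varphi(a_i)e^{-\psi(a_i)}}{\sqrt{2K}}\prod_{j\ne i}\mathbf E[\chi(u_ja_j)].$$
Each factor in the product is within $2q/Q$ of $e^{-\psi(a_j)}$. So the right side is entrywise within $2nq/Q\le\eta'$ of $\varphi(a_i)e^{-\psi(a)}/\sqrt{2K}$.

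Let the rows of $T$ be independent copies of $\mathbf u$. Consider the entries of $\zeta(\mathbf u)\zeta(\mathbf u)^*$, and those of $\zeta(\mathbf u)\chi(\langle\mathbf u,a\rangle)$ for all $q^n$ vectors $a$. All are bounded by $Q$. By Hoeffding's inequality and a union bound, as in [15], there is a table with $R=O(Q^2n\log q/\eta'^2)$ rows on which all their averages are within $\eta'$ of their expectations.

Let column $r$ of $A$ be $\zeta(T_r)/\sqrt{2R}$. Then $\|AA^*\|\le(1+nd\eta')/2\le1$. Each of the $nd$ entries of $A|\Psi_a\rangle$ is within $2\eta'$ of the claimed value, so the total error is at most $\eta$. ∎

The algorithm is as follows, with $\eta=n^{-C'}$ for a large constant $C'$.

> **Coherent-Sampler**$(\varphi,\psi,K)$
>
> 1. For each $V\in\{1,2,4,\dots,2^{\lceil\log_2(nM^2)\rceil}\}$, take $T^V$ and $A^V$ from Lemma 3.1 for $(\varphi/\sqrt V,\psi/V)$. Prepare $\lceil200K\rceil$ registers in the uniform superposition over the rows of $T^V$.
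> 2. On update $(i,\Delta)$, apply $|r\rangle\mapsto\chi(T^V_{ri}\Delta)|r\rangle$ to every register.
> 3. At the end, measure the registers in turn with Kraus operators $A^V$ (success) and $(I-(A^V)^*A^V)^{1/2}$.
> 4. Output the state left by the first success. If there is none, output FAIL.

**LEMMA 3.2.** *Let $(\varphi,\psi)$ have cost $K\ge1$, with $K,q\le\mathrm{poly}(n)$. Suppose $\psi(x)\le|x|^p\le\|\varphi(x)\|^2$ for $|x|\le M$. Then Coherent-Sampler uses $O(K\log^2n)$ qubits. For $a\ne0$ it fails with probability at most $1/2$, and otherwise its output is within trace distance $n^{-C}$ of the unit vector proportional to $\sum_i|i\rangle\otimes\varphi(a_i)$.*

*Proof.* There are $L=O(K\log n)$ registers of $O(\log n)$ qubits each. Some $V$ satisfies $F_p(a)\le V<2F_p(a)$. For this $V$,
$$\|A^V|\Psi_a\rangle\|\ge\frac1{e\sqrt{8K}}-\eta\ge\frac1{10\sqrt K}.$$
So all its registers fail with probability at most $e^{-2}$.

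For every $V$, right or wrong, $A^V|\Psi_a\rangle$ is within $\eta$ of a multiple of the target. The unnormalized output therefore has weight at most $L\eta^2$ orthogonal to the target. Conditioned on success, the fidelity is at least $1-2L\eta^2$, so the trace distance is at most $\eta\sqrt{2L}$. ∎

The upper bounds of Theorem 1.1 follow from Lemma 3.2 and the next lemma.

**LEMMA 3.3.** *Let $f=f_p^\pm$ and $q=4M$. There is a pair $(\varphi,\psi)$ with $d=1$ and cost $O(\kappa)$ such that $\varphi(x)=f(x)$ and $\psi(x)\le|x|^p$ for $|x|\le M$.*

*Proof.* Represent frequencies by integers $k\in(-q/2,q/2]$. If $\varphi(0)=0$ and $c_k=q^{-1}\sum_x\varphi(x)\chi(-kx)$, then $\varphi(x)=\sum_{k\ne0}c_k(\chi(kx)-1)$.

*The case $f_0^+$.* Take $\varphi(x)=\mathbf 1_{x\ne0}$, so that $c_k=-1/q$, and take $\nu_k=1/q$. Then $\psi=\varphi$ and the cost is at most 1.

In the other cases we first extend $f$ to $\mathbb Z_q$ so that
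$$|c_k|=O\big(q^{p/2}|k|^{-1-p/2}\big).\tag{3.2}$$
For $f_0^-$, take the sign function on $(-q/2,q/2)$, with $\varphi(q/2)=0$. Then (3.2) follows by summing geometric series.

For $p>0$, put $\varphi(x)=q^{p/2}\Phi(x/q)$. Here $\Phi$ is a fixed 1-periodic function that is given by the formula for $f$ on $[-1/4,1/4]$ and is smooth away from the integers. To bound $\widehat\Phi(k)$, split $\Phi$ with a smooth cutoff at distance $1/|k|$ from the integers. The inner part has $L_1$ norm $O(|k|^{-1-p/2})$. The third derivative of the outer part has $L_1$ norm $O(|k|^{2-p/2})$. Three integrations by parts give $\widehat\Phi(k)=O(|k|^{-1-p/2})$. Since $c_k=q^{p/2}\sum_{k'\equiv k \bmod q}\widehat\Phi(k')$, we obtain (3.2).

*The cases other than $f_0^+$ and $f_2^-$.* Take $\nu_k=q^p|k|^{-1-p}/\Lambda$. By (3.2), the cost is $O(\Lambda\sum_k1/|k|)=O(\Lambda\log q)$. For $1\le|x|\le M$,
$$\psi(x)=O\Big(\frac{q^p}\Lambda\sum_{k=1}^{q/2}k^{-1-p}\min\Big(1,\frac{k^2x^2}{q^2}\Big)\Big).$$
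Splitting the sum at $k=q/|x|$ shows that this is $O(|x|^p/\Lambda)$ for $0<p<2$, and $O(|x|^p\log q/\Lambda)$ for $p\in\{0,2\}$. So we may take $\Lambda=O(1)$ and $\Lambda=O(\log q)$, respectively.

*The case $f_2^-$.* Now $\Phi$ is smooth everywhere, so $|c_k|=O(q|k|^{-4})$. Take $\nu_k=q^2|k|^{-4}/\Lambda$. Then $\psi(x)=O(x^2/\Lambda)$ and the cost is $O(\Lambda)$, so a constant $\Lambda$ suffices. ∎

**3.2.1 Replacing the table by a short seed.** The random table can instead be generated from $O(\log^2n)$ stored random bits. Each expectation in the proof of Lemma 3.1 concerns a function, bounded by $Q$, of either $(u_i,u_j)$ or $(u_i,\langle\mathbf u,a\rangle\bmod q)$. These pairs are computed by read-once branching programs of width $q^2$. So Nisan's generator [16], with an $O(\log^2n)$-bit seed, preserves the expectations up to any inverse polynomial.

Let the rows be outputs of the generator on pairwise independent seeds. For a fixed $a$ only $\mathrm{poly}(n)$ averages matter. By Chebyshev's inequality, $R=\mathrm{poly}(n)$ rows make them all accurate except with probability $n^{-C'}$. If $\|A\|>1$, we output FAIL. The same stored bits serve all registers, so the space bounds are unchanged.

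## 4 Lower Bounds

**4.1 Proof Overview.** Alice inserts a vector with large random entries, and Bob subtracts nearly the same vector. As in [5], we bound the information that the memory carries about each remaining coordinate. The three factors in $\kappa\log^2n$ arise separately.

- One logarithm comes from stacking blocks of geometrically growing size, as in [11].
- A second comes from the fact that each index is output rarely. This strengthens Pinsker's inequality by a factor $\log n$.
- The factor $\kappa$ comes from a Poincaré-type inequality, in the spirit of [3]. The amplitude on $i$ is a linear functional of the memory. Bob's mask is translation invariant, so $f$ must be assembled from characters, and no single character correlates well with it.

**4.2 The Complete Proof.** Relative entropy $D(\cdot\|\cdot)$ is in nats. We use Holevo's bound, the chain rule, and the quantum Pinsker inequality $\|\sigma-\tau\|_1^2\le2D(\sigma\|\tau)$. We also use the Kadison–Schwarz inequality $\Lambda^*(O)^*\Lambda^*(O)\preceq\Lambda^*(O^*O)$ for the adjoint of a channel $\Lambda$.

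The Hölder step in the next lemma is a form of Roepstorff's bound on the Duhamel two-point function [18].

**LEMMA 4.1.** *Let $H$ be any matrix and $0<\eta<1$. Suppose both states $\rho\in\{\sigma,\tau\}$ satisfy $\mathrm{tr}(\rho HH^*)\le1$ and $\mathrm{tr}(\rho H^*H)\le\eta$. Then*
$$|\mathrm{tr}((\sigma-\tau)H)|^2\le\frac{2D(\sigma\|\tau)}{\ln(1/\eta)}.$$

*Proof.* Mixing both states with a vanishing amount of the maximally mixed state does not increase $D$, so we may assume they have full rank. Let $E=\sigma-\tau$ and $\tau_t=\tau+tE$. Work in an eigenbasis of $\tau_t$, with eigenvalues $\lambda_k$. The standard formula for the Hessian of the entropy is
$$\frac{d^2}{dt^2}D(\tau_t\|\tau)=\sum_{k,l}\frac{|E_{kl}|^2}{L_{kl}},\qquad L_{kl}=\int_0^1\lambda_k^\theta\lambda_l^{1-\theta}\,d\theta .$$
By Hölder's inequality,
$$\sum_{k,l}|H_{kl}|^2L_{kl}\le\int_0^1\mathrm{tr}(\tau_tHH^*)^\theta\,\mathrm{tr}(\tau_tH^*H)^{1-\theta}\,d\theta\le\frac1{\ln(1/\eta)}.$$
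By Cauchy–Schwarz, the second derivative is therefore at least $\ln(1/\eta)\,|\mathrm{tr}(EH)|^2$. The function $D(\tau_t\|\tau)$ and its first derivative vanish at $t=0$. Integrating twice proves the lemma. ∎

**THEOREM 4.1.** *Let $2\le m\le n^{1/100}$ be an integer. Suppose $f(0)=0$, $f(1)=1$, $|f(x)|\le m$ for $|x|\le m$, and $|f(x')|\le2|f(x)|$ whenever $|x'|\le|x|\le m$.*

*Let $\xi\in\{-m,\dots,m\}$ be a random variable with $\Pr[\xi=0]\ge1/2$ and $\Pr[\xi=1]\ge m^{-2}$, and put $v=\mathbf Ef(\xi)^2$. Suppose a real function $h$ satisfies*
$$\mathbf Eh(\xi)=0,\qquad\mathbf Eh(\xi)^2\le2v,\qquad\mathbf E[h(\xi)f(\xi)]\ge v/4,\tag{4.1}$$
$$\big|\mathbf E[h(\xi)e^{\mathrm i\theta\xi}]\big|^2\le\gamma\,v\;\mathbf E|e^{\mathrm i\theta\xi}-1|^2\quad\text{for all real }\theta.\tag{4.2}$$
*Then a 1-pass coherent $f$-sampler with error $\varepsilon_0$ uses $\Omega(\min(n^{1/10},\gamma^{-1}\log^2n))$ qubits.*

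*Proof.* Run $O(1)$ copies and replace FAIL by an arbitrary state. The output $\omega$ is then within trace distance $2\varepsilon_0$ of $|f(a)\rangle$ on every input. Let this algorithm use $s$ qubits. We may assume that $s\le n^{1/10}$ and that $n$ is large.

**The Hard Input.** Let $q=12m$, and let $\lambda(u)$ be the distance from $u$ to $0$ in the cycle $\mathbb Z_q$. Then $|\lambda(y+x)-\lambda(y)|\le|x|$. Call $y$ *good* if $y\in\{m,\dots,5m\}$. At least a third of all $y$ are good, and for these $\lambda(y+x)-\lambda(y)=x$ whenever $|x|\le m$.

Set aside $J=\lfloor\frac14\log_2n\rfloor$ blocks of coordinates, where block $j$ has size $2^j\lceil\sqrt n\rceil$. For each of these coordinates, independently draw a uniform $y_i\in\mathbb Z_q$ and a copy $\xi_i$ of $\xi$. Alice inserts $\lambda(y_i+\xi_i)$ into coordinate $i$, leaving the memory $\mathsf Q$ in some state.

Let $\xi_{>j}$ denote the $\xi_i$ in the blocks above $j$. By Holevo's bound, the chain rule and independence, some block $j$ satisfies
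$$\sum_{i\in\text{block }j}I\big(\xi_i:\mathsf Q\mid (y_l)_l,\ \xi_{>j}\big)\le s/J.$$
Let $N\ge\sqrt n$ be the size of this block. From now on, $i$ ranges over it unless stated otherwise.

Bob knows all the $y_l$ and $\xi_{>j}$. He deletes the blocks above $j$, and subtracts $\lambda(y_l)$ from each coordinate $l$ in the other blocks. He also sets $B=\lceil Nv\rceil$ fresh coordinates to 1. There is room for them because $m^{-2}\le v\le m^2$. Let $|\mathrm{ref}\rangle$ be the uniform superposition over the fresh coordinates. They serve as a phase reference.

**The Signal.** Let $W=\sum_{l=1}^nf(a_l)^2$. Fewer than $2N$ block coordinates remain, and each has $f(a_l)^2\le4f(\xi_l)^2$. Hence $W\ge B$ and $\mathbf EW\le B+8Nv\le10Nv$. Put
$$|z\rangle=\sum_{i:\,y_i\text{ good}}h(\xi_i)|i\rangle,\qquad G=\sum_{i:\,y_i\text{ good}}h(\xi_i)f(\xi_i).$$
Then $\langle z|f(a)\rangle\langle f(a)|\mathrm{ref}\rangle=G\sqrt B/W$. By (4.1), $\mathbf EG\ge Nv/12$ and $\mathbf{Var}\,G\le2Nvm^2$. By Jensen's inequality and $W\ge B$,
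$$\mathbf E\Big[\frac{G\sqrt B}W\Big]\ge\frac{\sqrt B\,\mathbf EG}{\mathbf EW}-\frac{\mathbf E|G-\mathbf EG|}{\sqrt B}\ge\frac{\sqrt{Nv}}{120}-\sqrt2\,m .$$
Replacing the target by $\omega$ changes this by at most $4\varepsilon_0\,\mathbf E\|z\|\le4\varepsilon_0\sqrt{2Nv}$. Since $m=o(\sqrt{Nv})$,
$$\mathbf E\,\mathrm{Re}\,\langle z|\omega|\mathrm{ref}\rangle\ge\sqrt{Nv}/200.\tag{4.3}$$

**One Coordinate.** Fix $i$ and the side information $\Gamma=((y_l)_{l\ne i},\xi_{>j})$. Write $y=y_i$ and $\xi=\xi_i$. Conditioned on $\Gamma$, $y$ and $\xi$, the state of the memory depends on $(y,\xi)$ only through $y+\xi$. Call it $\sigma_{y+\xi}$, and let $\bar\sigma_y=\mathbf E_\xi\,\sigma_{y+\xi}$.

Bob's updates, followed by the output step, form a channel $\Lambda_y$. Put
$$O_y=\Lambda_y^*(|\mathrm{ref}\rangle\langle i|),\qquad\Pi_y=\Lambda_y^*(|i\rangle\langle i|).$$
Then $\|O_y\|\le1$, and $O_y^*O_y\preceq\Pi_y$ by Kadison–Schwarz. Define three numbers depending on $(i,\Gamma)$:
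$$X=\mathbf E_{y,\xi}\big[\mathbf 1_{y\text{ good}}\,h(\xi)\,\mathrm{Re}\,\mathrm{tr}(\sigma_{y+\xi}O_y)\big],\qquad \mathcal I=\mathbf E_{y,\xi}D(\sigma_{y+\xi}\|\bar\sigma_y),\qquad\beta=\mathbf E_y\,\mathrm{tr}(\bar\sigma_y\Pi_y).$$
By (4.3), the choice of $j$, and $\mathrm{tr}\,\omega=1$, respectively,
$$\sum_i\mathbf E_\Gamma X\ge\frac{\sqrt{Nv}}{200},\qquad\sum_i\mathbf E_\Gamma\,\mathcal I\le\frac sJ,\qquad\sum_i\mathbf E_\Gamma\,\beta\le1.\tag{4.4}$$

Call $(i,\Gamma)$ *typical* if $\mathcal I\le N^{-1/2}$ and $\beta\le N^{-1/2}$. By Markov's inequality, $\sum_i\Pr[\text{not typical}]\le(s+1)\sqrt N$.

Since $\mathbf Eh(\xi)=0$, we may replace $\sigma_{y+\xi}$ by $\sigma_{y+\xi}-\bar\sigma_y$ in the definition of $X$. Pinsker's inequality then gives $|X|\le2\sqrt{v\mathcal I}$ for every pair $(i,\Gamma)$. By Cauchy–Schwarz, the pairs that are not typical contribute at most
$$2(s+1)N^{1/4}\sqrt v=o(\sqrt{Nv})$$
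to the first sum in (4.4).

**Typical Coordinates.** We show that every typical pair satisfies
$$X\le17\sqrt{\gamma v\mathcal I/\ln n}.\tag{4.5}$$

For $x\in\{0,1\}$ and every $y$, we have $D(\sigma_{y+x}\|\bar\sigma_y)\le qm^2\mathcal I$. So $\|\sigma_{y+1}-\sigma_y\|_1\le2\sqrt{2qm^2\mathcal I}$. Walking around the cycle, any two mixtures of the states $\sigma_u$ differ in trace norm by at most
$$\delta=O(m^{5/2}N^{-1/4})=O(n^{-1/10}).$$
Hence every such mixture $\sigma$ satisfies $\mathrm{tr}(\sigma\Pi_y)\le q\beta+\delta=O(n^{-1/10})$ for all $y$.

For $c\in\mathbb C^q$, let $H_c=\sum_yc_yO_y$, and define a Hilbert norm by
$$\|c\|_*^2=\mathrm{tr}(\sigma_0H_cH_c^*)+\|c\|_2^2 .$$
Each standard basis vector $e_y$ has $\|e_y\|_*\le\sqrt2$. We have $\|H_c\|^2\le q\|c\|_2^2$ and $q\delta\le1$. So every mixture $\sigma$ satisfies
$$\mathrm{tr}(\sigma H_cH_c^*)\le\|c\|_*^2,\qquad\mathrm{tr}(\sigma H_c^*H_c)\le\|c\|_2^2\sum_y\mathrm{tr}(\sigma\Pi_y)\le n^{-1/12}\|c\|_*^2 .$$

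Let $\ell_u$ be the functional $c\mapsto\mathrm{tr}(\sigma_uH_c)$, viewed as a vector in the dual Hilbert space, and let $\bar\ell_y=\mathbf E_\xi\,\ell_{y+\xi}$. Applying Lemma 4.1 to each $H_c$ with $\|c\|_*=1$ gives
$$\mathbf E_{y,\xi}\|\ell_{y+\xi}-\bar\ell_y\|^2\le24\,\mathcal I/\ln n .$$
Since $\Pr[\xi=0]\ge1/2$, the quantity $\mathbf E_y\|\ell_y-\bar\ell_y\|^2$ is at most twice this. Therefore
$$\mathbf E_{y,\xi}\|\ell_{y+\xi}-\ell_y\|^2\le144\,\mathcal I/\ln n.$$

Expand $\ell_u=\sum_k\hat\ell_k\,\chi(ku)$ over $\mathbb Z_q$. By Parseval's identity and (4.2),
$$\mathbf E_y\big\|\mathbf E_\xi[h(\xi)\ell_{y+\xi}]\big\|^2=\sum_k\|\hat\ell_k\|^2\,\big|\mathbf E[h(\xi)\chi(k\xi)]\big|^2\le\gamma v\;\mathbf E_{y,\xi}\|\ell_{y+\xi}-\ell_y\|^2 .$$
Finally, $\mathrm{tr}(\sigma_{y+\xi}O_y)=\ell_{y+\xi}(e_y)$. So $X$ is at most $\sqrt2$ times the square root of the left side, which proves (4.5).

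Summing (4.5) over $i$ and using (4.4) and Cauchy–Schwarz,
$$\frac{\sqrt{Nv}}{400}\le17\sqrt{\frac{\gamma vNs}{J\ln n}} .$$
Thus $s=\Omega(\gamma^{-1}\log^2n)$. ∎

**4.2.1 The distributions for $L_p$.** We now prove the lower bounds of Theorem 1.1 for $\kappa>1$. Those for $\kappa=1$ follow from Theorem 1.2 by measuring the output.

Let $b=\lfloor n^{1/100}/2\rfloor$ and $m=2b$. Let $\mathcal A=\{x:2\le|x|\le b\}$ and $\mathcal H=\sum_{x\in\mathcal A}1/|x|=\Theta(\log n)$. Give each $x\in\mathcal A$ weight $w(x)=|x|^{-1-p}$, so that $\sum_{\mathcal A}wf^2=\mathcal H$. Further weights are listed case by case below, and all unlisted weights are zero.

Let $\xi$ be 0 with probability $1/2$, and otherwise be drawn in proportion to $w$. Let $h=f$ on $\mathcal A$, let $h=0$ at the other nonzero points, and choose $h(0)$ so that $\mathbf Eh(\xi)=0$. By Cauchy–Schwarz, $\mathbf Eh(\xi)^2\le2v$. In each case we will have $\mathcal H\le\sum wf^2\le4\mathcal H$ and $\Pr[\xi=1]=\Omega(1/\mathcal H)$. So the hypotheses of Theorem 4.1 hold with
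$$\gamma=\frac1{\mathcal H}\sup_{0<\theta\le\pi}\frac{|U(\theta)|^2}{Y(\theta)},$$
where
$$U(\theta)=\sum_{x\in\mathcal A}w(x)f(x)(e^{\mathrm i\theta x}-1),\qquad Y(\theta)=\sum_xw(x)|e^{\mathrm i\theta x}-1|^2.$$

We will use one standard estimate. For $0<\theta\le\pi$, the average of $|e^{\mathrm i\theta x}-1|^2$ over any $b\ge2$ consecutive integers $x$ is at least
$$2-\frac{2|\sin(b\theta/2)|}{b\sin(\theta/2)}=\Omega\big(\min(1,\theta b)^2\big).\tag{4.6}$$

*The case $0<p<2$, with either sign.* Put $w(\pm1)=1$ and $r=\min(b,\lfloor\pi/\theta\rfloor)$. The terms with $|x|\le r$ give $Y=\Omega(\theta^2r^{2-p})$. Also,
$$|U|\le2\theta\sum_{1\le x\le r}x^{-p/2}+4\sum_{r<x\le b}x^{-1-p/2}=O(\theta r^{1-p/2}),$$
because the last sum is empty unless $\theta r\ge\pi/2$. Hence $\gamma=O(1/\log n)$.

*The case $f_2^+$.* Put $w(\pm1)=\mathcal H/2$, so that $Y=\Omega(\mathcal H\theta^2)$. Since $f$ is even,
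$$|U|=2\sum_{x=2}^b\frac{1-\cos\theta x}{x^2}=O(\theta).$$
Hence $\gamma=O(1/\log^2n)$.

*The case $f_0^-$.* Put $w(\pm1)=1$, and $w(x)=\mathcal H/(2b)$ for $b<|x|\le2b$. By (4.6), $Y=\Omega(\mathcal H\min(1,\theta b)^2)$. Since $f$ is odd, and the partial sums of $\sum_x\sin(\theta x)/x$ are uniformly bounded,
$$|U|=2\Big|\sum_{x=2}^b\frac{\sin\theta x}x\Big|=O(\min(1,\theta b)).$$
Hence $\gamma=O(1/\log^2n)$.

In each case Theorem 4.1 gives $\Omega(\kappa\log^2n)$ qubits. ∎

## 5 Extensions

**5.1 Outputting Only the Index:** We prove Theorem 1.2.

*Upper bound.* For $p=0$ and $p=2$, measure the output of the coherent sampler for $f_0^+$ or $f_2^-$. For $0<p<2$, let $q=4M\lceil n^C\rceil$ and
$$\psi(x)=(q/\pi)^p\,|\sin(\pi x/q)|^p.$$
For $|x|\le M$ we have $(1-O(n^{-2C}))|x|^p\le\psi(x)\le|x|^p$. The binomial series gives
$$(1-\cos\theta)^{p/2}=\sum_{j\ge1}b_j(1-\cos^j\theta),\qquad b_j\ge0,\quad\sum_jb_j=1.$$
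Each $\cos^j\theta$ is a symmetric convex combination of characters. Taking $\theta=2\pi x/q$ shows that $\psi$ has the form required in Definition 3.1, for some weights $\nu_k$.

Let $\varphi(x)$ be the vector with entries $\sqrt{\nu_k}\,(\chi(kx)-1)$, for $k\in S$. Then $(\varphi,\psi)$ has cost 1, and $\|\varphi(x)\|^2=2\psi(x)$. By Lemma 3.2, $O(\log^2n)$ qubits suffice to prepare the state proportional to $\sum_i|i\rangle\otimes\varphi(a_i)$. Measuring its first register returns $i$ with probability $\psi(a_i)/\psi(a)$. The total error is $O(n^{-C})$, and we adjust $C$.

*Lower bound.* This is the argument of Jowhari, Sağlam and Tardos [11], combined with Holevo's bound. For $j=1,\dots,\lfloor\frac18\log_2n\rfloor$, let block $j$ consist of $4^j$ groups of $\lfloor\sqrt n\rfloor$ coordinates. Alice draws independent uniform $z_j\in[\lfloor\sqrt n\rfloor]$, and sets position $z_j$ of every group in block $j$ to 1.

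Given $z_{>j}$, Bob deletes the higher blocks. Block $j$ then holds at least $3/4$ of the mass, so a sample reveals $z_j$ with probability at least $1/4$. By Fano's inequality, $I(z_j:\mathsf Q\mid z_{>j})=\Omega(\log n)$. Summing over $j$ gives $s=\Omega(\log^2n)$. ∎

**5.2 A Weight That Is Hard Only Coherently:** We prove Theorem 1.3. The Rudin–Shapiro signs $r_x\in\{\pm1\}$ satisfy $|\sum_{x=1}^mr_xe^{\mathrm i\theta x}|=O(\sqrt m)$ for all $m$ and $\theta$ [19]. Negate them if necessary so that $r_1=-1$. Let $f(0)=0$, let $f(x)=(3+r_{|x|})/2$ for $x\ne0$, and let $g=f^2$.

Classically, run $O(1)$ copies of the $L_0$-sampler of [11], which uses $O(\log^2n)$ bits and recovers $a_i$ along with $i$. Accept each sample with probability $g(a_i)/4$, and output the first one accepted.

For the lower bound, let $m=\lfloor n^{1/100}\rfloor$. Let $\xi$ be 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Put $h(x)=2r_x$ for $x\ge1$, and choose $h(0)=O(m^{-1/2})$ so that $\mathbf Eh(\xi)=0$. Then
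$$v=\tfrac54+o(1),\qquad\mathbf Eh(\xi)^2=2+o(1),\qquad\mathbf E[h(\xi)f(\xi)]=\tfrac12+o(1),$$
so (4.1) holds. For $0<\theta\le\pi$, the Rudin–Shapiro bound and Bernstein's inequality for the derivative of a trigonometric polynomial give
$$\big|\mathbf E[h(\xi)e^{\mathrm i\theta\xi}]\big|=\frac1m\Big|\sum_{x=1}^mr_x(e^{\mathrm i\theta x}-1)\Big|=O\big(m^{-1/2}\min(1,\theta m)\big).$$
By (4.6), condition (4.2) holds with $\gamma=O(1/m)$. Theorem 4.1 gives $\Omega(n^{1/100})$ qubits. ∎
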